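# The Price of an Unknown Vocabulary in Competitive N-gram Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Falahatgar, Ohannessian, Orlitsky and Pichapati (2020) explain backoff through an oracle that knows how many of the $k$ words can occur at all. They state that with $n\gg k$ samples over any number $K$ of contexts, Kneser–Ney smoothing comes within $O(k/n)$ of this oracle's minimax KL-risk. We show that this fails. With a fixed discount $\alpha<1$, Kneser–Ney and its Partial Low-Rank generalization lose at least $\ln(1/\alpha)-o(1)$ whenever $K\ll n\ll Kk$.

We then ask how small the loss can be made. When the context distribution $\pi$ is known to both estimator and oracle, the answer is governed by $b=\sum_i\min\{1,n\pi_i/k\}$, which is the order of the Kneser–Ney continuation count of a typical word. A new estimator always loses $O(\frac kn e^{-cb})$, for a constant $c>0$. Once $b$ exceeds a constant multiple of $\ln k$, a matching lower bound shows that the optimal loss is $\frac kn e^{-\Theta(b)}$. When $\pi$ is unknown, the rate $k/n$ is attainable up to logarithms for every $K$. If $n$ exceeds a constant multiple of $k\ln k$, the optimal loss tends to $\frac kn e^{-\Theta(n/k)}$ as $K\to\infty$.

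## 1 Introduction

An N-gram model must give probability to words that it has never seen in a given context. Backoff does so by consulting other contexts. Its best-known form, due to Kneser and Ney (1995) and refined by Chen and Goodman (1999), weighs a word by its *continuation count*, the number of distinct contexts in which it has appeared.

Falahatgar et al. (2020) proposed that backoff succeeds because it competes with oracles that know of structure shared across contexts. Their test case is an oracle $\mathcal F_2$ that knows the number of non-zero columns of the conditional probability matrix. Their Theorem 2 states that Kneser–Ney has competitive loss $O(k/n)$ against it, however many contexts there are.

Other work does not settle what is achievable against this oracle. For one distribution known up to permutation, Orlitsky and Suresh (2015) and Han et al. (2025) determine the competitive loss up to logarithms. These results do not carry over, since permuting rows separately destroys zero columns. Priors for unknown sub-alphabets have a long history (Friedman and Singer, 1998; Hutter, 2013). Risk bounds that adapt to the support size are due to Falahatgar et al. (2017) and Mourtada (2025), and to Louati (2026) for conditional distributions. Those bounds hold up to constant factors, so the additive loss they guarantee is as large as the minimax risk itself, of order $Kk/n$ when $n\ge Kk$.

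This paper makes three contributions.

- We show that no estimator built on a fixed absolute discount has vanishing loss against $\mathcal F_2$ when $K\ll n\ll Kk$ (Theorem 1). This disproves the stated bound under its original definition.
- For known $\pi$, we give an estimator that improves on $k/n$ by a factor exponential in the continuation count $b$. We prove that the order of the exponent is optimal when $b\gtrsim\ln k$ (Theorem 2).
- For unknown $\pi$, we recover $k/n$ up to logarithms, and we transfer the exponential bounds up to an error of order $(n/K)\ln k$ (Theorem 3).

Section 2 fixes notation, Section 3 states the results, and Section 4 describes the estimator. The proofs are in the appendices.

## 2 Preliminaries

We observe $n\ge2$ independent pairs in $[K]\times[k]$, where $k\ge2$. The pair $(i,j)$, a context and a word, has probability $\pi_iP_{ij}$. Let $n_{ij}$ be its count and $n_i=\sum_jn_{ij}$. We write
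$$t_i=n\pi_i,\qquad \theta_{ij}=t_iP_{ij},\qquad \langle x\rangle=\min\{x,1\}.$$
The letters $c,C$ denote positive absolute constants that may change from line to line. An estimator $Q$ has risk
$$r_n(\pi,P,Q)=\mathbb E\,D_\pi(P\|Q),\qquad D_\pi(P\|Q)=\sum_i\pi_iD(P_i\|Q_i),$$
where $D$ is the KL divergence between rows. We allow randomized estimators, since averaging out the randomness can only lower the risk.

Let $\mathcal P_m$ contain the matrices with at most $m$ non-zero columns. Requiring exactly $m$ gives the same worst-case risks, because risk is lower semicontinuous in $P$. For a set $\Pi$ of context distributions, the minimax risk and the competitive loss are
$$r_n(\Pi,m)=\inf_Q\sup_{\pi\in\Pi,\,P\in\mathcal P_m}r_n(\pi,P,Q),$$
$$\epsilon_n(Q,\Pi)=\max_{m\le k}\ \sup_{\pi\in\Pi,\,P\in\mathcal P_m}\big[r_n(\pi,P,Q)-r_n(\Pi,m)\big].$$
Put $\epsilon_n^*(\Pi)=\inf_Q\epsilon_n(Q,\Pi)$. When $\Pi$ is the simplex $\Delta_K$, the loss $\epsilon_n(Q,\Pi)$ is exactly $\epsilon_n(Q,\mathcal F_2)$ of Falahatgar et al. (2020). When $\Pi=\{\pi\}$, we say that $\pi$ is known and write $\pi$ for $\Pi$.

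Let $\rho_n(\Pi,m)$ be the minimax risk when the $m$ columns themselves are known. Then $\rho_n(\Pi,m)\le r_n(\Pi,m)$, with equality at $m=k$. These problems have finitely many outcomes, compact parameter sets and convex loss. By the standard minimax theorem, minimax estimators and least favorable priors exist, and the least favorable Bayes risk equals the minimax risk.

Let $v_i(m)$ be $t_i$ times the minimax risk of estimating one distribution on $m$ words from $\mathrm{Bin}(n,\pi_i)$ draws. Then
$$n\rho_n(\pi,m)=\sum_iv_i(m).\tag{1}$$
Estimating row by row gives one inequality. Independent least favorable priors on the rows give the other.

Finally, call $Q$ an *$\alpha$-discounting* estimator if, in every observed context, it gives total probability at most $\alpha$ to the words unseen in that context. Absolute discounting frees mass $\alpha d_i/n_i\le\alpha$, where $d_i$ is the number of distinct words in context $i$. The definition therefore covers Kneser–Ney with discount $\alpha$, backed-off or interpolated. It also covers the Partial Low-Rank estimator of Falahatgar et al. (2020) at every rank.

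## 3 Limits of Competitivity

**Discounting does not compete.** The first result holds however the discounted mass is redistributed.

**Theorem 1** *Fix $\alpha\in(0,1)$, and let $n/K\to\infty$ and $Kk/n\to\infty$. If $\Pi$ contains the uniform distribution, every $\alpha$-discounting estimator satisfies*
$$\epsilon_n(Q,\Pi)\ge\ln(1/\alpha)-o(1).$$

For bigrams ($K=k$) with $n=k^{3/2}$, the stated bound is $O(k^{-1/2})$, yet the loss stays bounded away from zero. The gap in the earlier argument is its Lemma 5. That lemma charges the estimator for mass placed on zero columns, and assumes that it matches the oracle on the remaining columns.

**Known context distribution.** Define
$$b=\sum_{i=1}^K\langle n\pi_i/k\rangle .$$
A word with probability $1/k$ in every context has an expected continuation count between $(1-1/e)b$ and $b$. For uniform $\pi$, we have $b=\min\{K,n/k\}$.

**Theorem 2** *There are absolute constants $c,C,C_0>0$ such that, for all $n,K,k$ and every known $\pi$:*

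*(a) The estimator $Q^{\mathsf{CM}}$ of Section 4 satisfies $\epsilon_n(Q^{\mathsf{CM}},\pi)\le C\frac kn e^{-cb}$.*

*(b) If $b\ge C_0\ln k$, every estimator satisfies $\epsilon_n(Q,\pi)\ge\frac kn e^{-Cb}$.*

Part (a) holds even against an oracle that knows which columns are non-zero. Part (b) holds against the original oracle, which knows only their number. For bigrams with uniform $\pi$ and $n=k^{3/2}$, the optimal loss is $e^{-\Theta(\sqrt k)}$, while Kneser–Ney loses a constant.

The benefit of sharing a vocabulary is thus stronger than Falahatgar et al. (2020) proposed. With uniform $\pi$, the optimal loss *decreases* exponentially in the number of contexts over the range $C_0\ln k\le K\le n/k$.

**Unknown context distribution.** Let $u$ be the uniform distribution on $[K]$.

**Theorem 3** *(a) For all $n,K,k$, we have $\epsilon_n^*(\Delta_K)\le C\frac kn\ln k\,\ln^2n$.*

*(b) If $K>n$, then $|\epsilon_n^*(\Delta_K)-\epsilon_n^*(u)|\le3\frac nK\ln k$. In particular, for $n\ge C_0k\ln k$,*
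$$\frac kn e^{-Cn/k}\le\lim_{K\to\infty}\epsilon_n^*(\Delta_K)\le C\frac kn e^{-cn/k}.$$

Part (b) is relevant to long contexts, where $K=k^{N-1}$ far exceeds $n$. It also limits every $K$-free bound under the original definition.

## 4 Backoff by Continuation Merging

The minimax risk is understood to leading order in several regimes (Braess and Sauer, 2004; Paninski, 2004), which is far coarser than the precision of Theorem 2. We work with its increments instead. Theorem 7 in Appendix B gives an absolute constant $c_0\in(0,1]$ such that, for $m\ge2$,
$$c_0\langle t_i/m\rangle\le v_i(m)-v_i(m-1)\le2\langle t_i/m\rangle.\tag{2}$$

Merging two words therefore lowers the minimax risk by at least $c_0b/n$. Separating them afterwards costs less than this if one of them occurs in few contexts. A word that occurs in many contexts should be merged only with exponentially small probability.

Algorithm 1 makes this choice from continuation counts. It computes them from other contexts only, so the choice is independent of the data on which the minimax estimator runs. Its parameters are $\delta=c_0/4$, $\kappa=c_0/576$ and $\eta=e^{-\kappa b}$.

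**Algorithm 1** Continuation Merging ($Q^{\mathsf{CM}}$), for row $i$

1. Draw $M\sim\mathrm{Poi}((n-t_i)/2)$. If $M=0$ or $M>n-n_i$, return the add-one estimate $Q^{+}_{ij}=(n_{ij}+1)/(n_i+k)$.
2. Take the first $M$ pairs whose context is not $i$. Let $b_j$ be the continuation count of word $j$ among them, and let $S=\{j:b_j>0\}$.
3. Put each $j$ in $H_0$ independently with probability $1-2^{-b_j}$. Form $H$ by adding words of $S$ to $H_0$, if needed, until $h=|H|\ge|S|/2$.
4. Form $h$ groups of weighted words:
   - Each word of $H$ starts a group, with weight $\beta_j=1$.
   - The words outside $S$ are spread evenly over the groups, with weight $\beta_j=\eta\langle(t_i+h)/k\rangle$.
   - The words of $S\setminus H$ go to distinct groups, uniformly at random, with weight $\beta_j=\delta$.
5. Apply the estimator attaining $v_i(h)$ to the grouped data of row $i$, obtaining $q$. For $j$ in group $G$, return
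$$Q_{ij}=q_G\,\frac{n_{ij}+\beta_j}{\sum_{l\in G}(n_{il}+\beta_l)}.\tag{3}$$

The lower bound uses the right side of (2). An estimator that is nearly minimax on $k-1$ words gives almost no probability to the last word. If that word actually has probability $1/n$, the resulting logarithmic penalty must fit within one increment, which is at most $2b/n$. This is in the spirit of the constrained risk inequality of Brown and Low (1996).

## 5 Conclusion

The competitive advantage attributed to Kneser–Ney is attainable, although fixed discounting does not attain it. For known $\pi$ and $b\ge C_0\ln k$, the price of an unknown vocabulary is $\frac kn e^{-\Theta(b)}$. Continuation counts appear both in the estimator and in the exponent.

We have not determined the optimal loss for smaller $b$, or for unknown $\pi$ and moderate $K$. Algorithm 1 also calls exact minimax estimators, so we make no claim of computational efficiency.

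## References

Braess, D. and Sauer, T. (2004). Bernstein polynomials and learning theory. *Journal of Approximation Theory*, 128(2):187–206.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, 24(6):2524–2535.

Chen, S. F. and Goodman, J. (1999). An empirical study of smoothing techniques for language modeling. *Computer Speech & Language*, 13(4):359–394.

Falahatgar, M., Ohannessian, M. I., Orlitsky, A., and Pichapati, V. (2017). The power of absolute discounting: all-dimensional distribution estimation. In *NIPS*.

Falahatgar, M., Ohannessian, M. I., Orlitsky, A., and Pichapati, V. (2020). Towards competitive N-gram smoothing. In *AISTATS*, PMLR 108.

Friedman, N. and Singer, Y. (1998). Efficient Bayesian parameter estimation in large discrete domains. In *NIPS*.

Han, Y., Niles-Weed, J., Shen, Y., and Wu, Y. (2025). Besting Good–Turing: optimality of non-parametric maximum likelihood for distribution estimation. *arXiv:2509.07355*.

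Hutter, M. (2013). Sparse adaptive Dirichlet-multinomial-like processes. In *COLT*.

Kneser, R. and Ney, H. (1995). Improved backing-off for m-gram language modeling. In *ICASSP*.

Louati, S. (2026). Minimax conditional distribution estimation under Kullback–Leibler loss. *arXiv:2612.31097*.

Mourtada, J. (2025). Estimation of discrete distributions in relative entropy, and the deviations of the missing mass. *arXiv:2504.21787*.

Orlitsky, A. and Suresh, A. T. (2015). Competitive distribution estimation: why is Good–Turing good. In *NIPS*.

Paninski, L. (2004). Variational minimax estimation of discrete distributions under KL loss. In *NIPS*.

## A Deferred Proofs

We repeatedly use the standard bound
$$\mathbb E\frac1{Z+1}\le\frac1{(l+1)x}\qquad\text{for }Z\sim\mathrm{Bin}(l,x).\tag{4}$$

### A.1 Proof of Theorem 1

Let $t=n/K$, $y=k/t$ and $L=\ln y$. Both $t$ and $L$ tend to infinity. We use the class $m=k$.

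*The oracle's risk.* Put $\beta=L/y$. Estimate the joint law by $(n_{ij}+\beta)/(n+Kk\beta)$, and condition on the context. By the chain rule, conditional divergence is at most joint divergence. For every $(\pi,P)$, the risk is therefore at most
$$\ln(1+L)+\sum_{i,j}\pi_iP_{ij}\,\mathbb E\ln\frac{\theta_{ij}}{n_{ij}+\beta}.$$

Let $\lambda=\ln\frac1{2\beta}$, and let $Z$ be binomial with mean $\theta>0$. By (4) and Jensen's inequality, $\mathbb E\ln\frac\theta{Z+1}\le\ln\langle\theta\rangle$. Also $\ln\frac{Z+1}{Z+\beta}\le\ln2+\lambda\mathbf 1\{Z=0\}$. Hence
$$\mathbb E\ln\frac\theta{Z+\beta}\le\ln2+\ln\langle\theta\rangle+\lambda e^{-\theta}.$$

The right side is largest at some $\theta\le1$. There $w=1-e^{-\theta}$ satisfies $\theta\le we^\theta\le we^{2w}$. So, for large $L$, the right side is at most
$$\ln2+\lambda+\ln w-(\lambda-2)w\le\ln2+\lambda-\ln(\lambda-2)-1.$$
Since $\ln2+\lambda=L-\ln L$,
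$$r_n(\Pi,k)\le L-\ln L-1+o(1).\tag{5}$$

*The estimator's risk.* Take $\pi$ uniform. Let each row be uniform on an independent, uniformly random set of $a=\lceil tL\rceil$ words. Note that $a/k\to0$.

In row $i$, let $d$ be the number of distinct words seen, let $x=d/a$, and let $\nu$ be the mass that $Q$ gives to unseen words. Given all the data, the remaining $a-d$ support words form a uniformly random subset of the $k-d$ unseen words. By Jensen's inequality, the posterior expected loss in this row is at least
$$x\ln\frac x{1-\nu}+(1-x)\ln\frac{k-d}{a\nu}\ \ge\ x\ln x+(1-x)\ln\frac{k-a}a+(1-x)\mathbf 1\{n_i\ge1\}\ln\frac1\alpha .$$

We have $\mathbb Ex\le1/L$, so $\mathbb E[x\ln x]\ge-o(1)$ by convexity. Moreover $\Pr(n_i=0)\le e^{-t}$ and $\ln\frac{k-a}a=L-\ln L+o(1)$. The average risk is thus at least
$$L-\ln L-1+\ln(1/\alpha)-o(1).$$
Subtracting (5) proves the theorem. ∎

### A.2 Proof of Theorem 2

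Three lemmas are needed. The first adapts the classical analysis of the add-one estimator.

**Lemma 4** *Fix a row $i$, a partition of the words into groups, and weights $\beta_j\in(0,1]$. Let $\tilde P_i$ be the distribution of the group, $B_G=\sum_{j\in G}\beta_j$, and $\theta_{iG}=\sum_{j\in G}\theta_{ij}$. For any estimator $q$ of $\tilde P_i$, the estimator (3) satisfies*
$$t_i\mathbb ED(P_i\|Q_i)\le t_i\mathbb ED(\tilde P_i\|q)+\sum_G(B_G-1)_+\langle\theta_{iG}\rangle+\sum_{j:\beta_j<1}\langle\theta_{ij}\rangle\Big(2+\ln\frac1{\beta_j}\Big).$$

**Proof** Let $n_{iG}$ be the count of group $G$. The difference $t_iD(P_i\|Q_i)-t_iD(\tilde P_i\|q)$ equals
$$\sum_G\sum_{j\in G}\theta_{ij}\left[\ln\frac{n_{iG}+B_G}{n_{iG}+1}+\ln\frac{\theta_{ij}(n_{iG}+1)}{\theta_{iG}(n_{ij}+1)}+\ln\frac{n_{ij}+1}{n_{ij}+\beta_j}\right].$$
The first logarithm is at most $(B_G-1)_+/(n_{iG}+1)$. The second has non-positive mean given $n_{iG}$, by Jensen's inequality and (4). The third vanishes if $\beta_j=1$, and is otherwise at most $(2+\ln(1/\beta_j))/(n_{ij}+1)$. Take expectations using (4). ∎

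The same computation shows that
$$\mathbb E[D(P_i\|Q_i^+)\mid n_i]\le\frac k{n_i+1},\qquad t_i\,\mathbb ED(P_i\|Q^+_i)\le k.\tag{6}$$

**Lemma 5** *Let $T$ be the set of non-zero columns of $P$, let $m=|T|$, and let $\phi_j=\prod_i\frac12(1+e^{-\theta_{ij}/2})$. Then*
$$n\,r_n(\pi,P,Q^{\mathsf{CM}})\le n\rho_n(\pi,m)-\frac{c_0}{12}\,b\sum_{j\in T}\phi_j+Cke^{-cb}.$$

**Proof** Put $\bar b_j=\sum_i\langle\theta_{ij}\rangle$. Since $1-e^{-x/2}\ge\langle x\rangle/3$,
$$\phi_j\le e^{-\bar b_j/6}.\tag{7}$$

*Step 1: the fallback.* Let $F_i$ be the event that row $i$ returns $Q_i^+$. Chernoff bounds give $\Pr(F_i)\le3e^{-c(n-t_i)}$. This event depends only on $M$ and $n_i$, and $\mathbb E(n_i+1)^{-2}\le\min\{1,2/t_i^2\}$. By (6) and Cauchy–Schwarz,
$$t_i\,\mathbb E[D(P_i\|Q_i^+);F_i]\le Ck\langle t_i\rangle e^{-c(n-t_i)}.$$
Rows with $t_i\le n/2$ contribute at most $Ckne^{-cn}$ in total, and $n\ge b$. At most one other row exists, and it has $n-t_i\ge b-1$. All fallbacks together thus cost at most $Cke^{-cb}$.

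*Step 2: independence.* Fix $i$. Realize the pairs outside context $i$ as the start of an infinite i.i.d. sequence that is independent of row $i$'s data. Losses are non-negative, so the remaining risk is at most that of using the first $M$ terms whenever $M\ge1$.

These $M$ terms have independent $\mathrm{Poi}(\theta_{i'j}/2)$ counts for $i'\ne i$. The groups and weights are now independent of row $i$'s data. Moreover, $\Pr(j\notin H_0)=\mathbb E2^{-b_j}$ is the product $\phi_j$ without its $i$th factor. Using $x\le(\frac{1+x}2)^2$, we get
$$\phi_j\le\Pr(j\notin H_0)\le2\phi_j,\qquad\Pr(j\notin S)\le4\phi_j^2.\tag{8}$$

*Step 3: one row.* Suppose $M\ge1$, and apply Lemma 4 conditionally on the groups and weights. Its first term is at most $v_i(h)$.

For its second term, each group has at most $2k/h$ words from outside $S$, and $\sum_G\langle\theta_{iG}\rangle\le\min\{t_i,h\}$. The weights of these words contribute at most
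$$\frac{2k}h\,\eta\Big\langle\frac{t_i+h}k\Big\rangle\min\{t_i,h\}\le4\eta k\langle t_i/k\rangle.$$
A word $j\in S\setminus H$ joins a uniformly random group that receives no other such word. By subadditivity and concavity of $\langle\cdot\rangle$, its weight contributes at most $\delta(\langle\theta_{ij}\rangle+\langle t_i/h\rangle)$ on average.

If $m=1$, then $H=S=T$, and the cost summed over rows is at most $4\eta kb$. The single non-zero column has $\bar b_j\ge b$, so the lemma follows from (7). Assume from now on that $m\ge2$.

By (2) and $|S|\le\min\{2h,m\}$,
$$v_i(m)-v_i(h)\ge\frac{c_0}2(|S|-h)\langle t_i/h\rangle .$$
Half of this saving pays for the terms $\delta\langle t_i/h\rangle$. Next, $m-h\ge(m-|H_0|)/3$, because either $H=H_0$ or $h\le\lceil m/2\rceil$. By (2), the other half of the saving is at least $\frac{c_0}6\langle t_i/k\rangle(m-|H_0|)$.

For the third term of Lemma 4, each $j\notin S$ has $\ln(1/\beta_j)\le2\kappa b+\eta k/(t_i+h)$, since $\ln x\le\kappa b+\eta x$. With $C_1=2+\delta+\ln(1/\delta)$, the row's risk times $t_i$ is therefore at most
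$$\begin{aligned}
&v_i(m)-\frac{c_0}6\langle t_i/k\rangle(m-|H_0|)+4\eta k\langle t_i/k\rangle\\
&\quad+C_1\sum_{j\in T\setminus H_0}\langle\theta_{ij}\rangle+2\kappa b\sum_{j\in T\setminus S}\langle\theta_{ij}\rangle+\frac{\eta k}{t_i+h}\sum_{j\in T\setminus S}\langle\theta_{ij}\rangle .
\end{aligned}\tag{9}$$

When $M=0$, the first two terms have a non-negative sum, because $v_i(m)\ge c_0(m-1)\langle t_i/k\rangle$. When taking expectations, we may thus drop the restriction $M\ge1$ from every term but the last.

*Step 4: the last term of (9).* The events $\{j\in S\}$ are independent, so
$$\mathbb E\frac1{|S|+1}=\int_0^1\mathbb Ex^{|S|}dx\le\int_0^1e^{-(1-x)\mathbb E|S|}dx\le\frac1{\mathbb E|S|}.$$
If $S$ is non-empty and $j\notin S$, then $1/h\le6/(|S\setminus\{j\}|+2)$. This bound is independent of the event $\{j\notin S\}$, and is always at most $6/(|S|+1)$. By (8),
$$\mathbb E\Big[\frac1{t_i+h};\ j\notin S,\ M\ge1\Big]\le4\phi_j^2\min\Big\{\frac1{t_i},\frac6{\mathbb E|S|}\Big\}.$$

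Let $V=\sum_j\langle\bar b_j\rangle$. Then
$$t_i+3\,\mathbb E|S|\ge\sum_j\Big(\theta_{ij}+\Big\langle\sum_{i'\ne i}\theta_{i'j}\Big\rangle\Big)\ge V,$$
so the minimum above is at most $19/V$. By (7), $\bar b_j\phi_j^2\le2\langle\bar b_j\rangle$. Summed over all rows, the last term of (9) has expectation at most $152\eta k$.

*Step 5: summation.* Take expectations in (9), sum over rows, and use (1) and (8):
$$n\,r_n(\pi,P,Q^{\mathsf{CM}})\le n\rho_n(\pi,m)+\sum_{j\in T}\phi_j\Big(-\frac{c_0b}6+2C_1\bar b_j+8\kappa b\,\phi_j\bar b_j\Big)+Cke^{-cb}.$$
By (7), $\phi_j\bar b_j\le3$, so $8\kappa b\,\phi_j\bar b_j\le c_0b/24$. For each $j$, either $2C_1\bar b_j\le c_0b/24$, or (7) gives $2C_1\phi_j\bar b_j\le Ce^{-cb}$. The lemma follows. ∎

**Lemma 6** *For every $P$, we have $\big(\mathbb E[D_\pi(P\|Q^+)^2]\big)^{1/2}\le Ck^2b/n$.*

**Proof** Let $\ell(\theta,x)=\theta\ln(\theta/x)-\theta+x$, which is at most $(x-\theta)^2/x$. The function $s\mapsto\sum_j\ell(\theta_{ij},sQ^+_{ij})$ is minimized at $s=t_i$. Comparing with $s=n_i+k$ gives
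$$t_iD(P_i\|Q^+_i)\le\sum_j\frac{(n_{ij}+1-\theta_{ij})^2}{n_{ij}+1}.$$

A binomial $Z$ with mean $\theta$ satisfies the standard moment bounds $\mathbb E(Z+1-\theta)^8\le C(1+\theta)^4$ and $\mathbb E(Z+1)^{-4}\le C(1+\theta)^{-4}$. By Cauchy–Schwarz, each summand has $L^2$ norm at most $C$.

When $t_i\le1$, use $D(P_i\|Q_i^+)\le n_i+k$ instead. In both cases, $t_iD(P_i\|Q^+_i)$ has $L^2$ norm at most $Ck\langle t_i\rangle\le Ck^2\langle t_i/k\rangle$. Sum over $i$. ∎

**Proof [Theorem 2]** Part (a) follows from Lemma 5, since $\rho_n(\pi,m)$ increases with $m$ and is at most $r_n(\pi,m)$.

For (b), let $Q$ have competitive loss at most $\epsilon$, where $0<\epsilon\le1/n$. We may take $Q$ deterministic. Its entries are then positive, because its risk is finite.

Draw $P$ from a least favorable prior on $\mathcal P_{k-1}$, whose Bayes risk is $r=r_n(\pi,k-1)$. Let $z$ be the first zero column of $P$. Let $E$ be the event that $k-1$ distinct words are observed. On $E$, the data determine $z$.

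*The event $E$ is likely.* If $P$ has $k-1$ non-zero columns, then
$$\Pr(E^c\mid P)\le\sum_{j\in T}e^{-\sum_i\theta_{ij}}\le\sum_{j\in T}\phi_j.$$
If it has $m<k-1$, then (1) and (2) give $n\rho_n(\pi,m)\le n\rho_n(\pi,k-1)-c_0b$. In both cases, Lemma 5 yields
$$n\,r_n(\pi,P,Q^{\mathsf{CM}})\le nr-\frac{c_0}{12}b\Pr(E^c\mid P)+Cke^{-cb}.$$
The left side averages to at least $nr$. Hence $\Pr(E^c)\le Cke^{-cb}$, which is at most $1/2$ if $C_0$ is large enough.

*Revealing $z$ helps little.* Let $R$ be the Bayes risk when $z$ is revealed. Without knowing $z$, one can use the corresponding Bayes rule on $E$ and use $Q^+$ elsewhere. By Lemma 6 and Cauchy–Schwarz, for large enough $C_0$,
$$r\le R+\frac{Ck^2b}n\sqrt{\Pr(E^c)}\le R+\frac bn.\tag{10}$$

*The estimator neglects $z$.* Let $\bar Q=\sum_i\pi_iQ_{iz}$. On $E$, deleting the unobserved column of $Q$ and renormalizing lowers the loss by at least $\bar Q$. The modified estimator still has average risk at least $r$, while $Q$ has average risk at most $r+\epsilon$. Therefore
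$$\mathbb E[\bar Q\mid E]\le2\epsilon.\tag{11}$$

*Activating $z$.* Independently replace the word in each sample by $z$ with probability $\gamma=1/n$. The result is a sample from $P'_{ij}=(1-\gamma)P_{ij}+\gamma\mathbf 1\{j=z\}$. Run $Q$ on it, and let $Q^{-z}$ be its output conditioned on the word not being $z$. The chain rule and convexity give
$$D_\pi(P'\|Q)\ge(1-\gamma)D_\pi(P\|Q^{-z})+\mathrm{kl}(\gamma\|\bar Q),\tag{12}$$
where $\mathrm{kl}$ is the binary divergence.

By (1) and (2), the mean of the left side is at most
$$\rho_n(\pi,k)+\epsilon\le r+2b/n+\epsilon.$$
Given $z$, the estimate $Q^{-z}$ is a randomized function of the original sample. By (10) and $R\le\ln k$, the first term on the right has mean at least
$$(1-\gamma)R\ge r-(b+\ln k)/n.$$

For the second term, keep only the event that $E$ holds for the original sample and that no replacement occurs. It has probability at least $\frac12(1-\frac1n)^n\ge\frac18$. Replacements are independent of everything else, so (11) bounds the mean of $\bar Q$ given this event. Since $\mathrm{kl}(\gamma\|x)\ge\max\{0,\gamma\ln\frac\gamma{ex}\}$, Jensen's inequality and (12) give
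$$\frac18\ln\frac1{2en\epsilon}\le3b+\ln k+1.$$
As $b\ge C_0\ln k$, this implies $n\epsilon\ge ke^{-Cb}$. The same conclusion is immediate if the competitive loss exceeds $1/n$. ∎

### A.3 Proof of Theorem 3

*(a)* Write $\rho(m)=\rho_n(\Delta_K,m)$ and $s=\min\{K,n/k\}$. The uniform and add-one estimators show that
$$n\rho(k)\le\min\{n\ln k,Kk\}\le2ks\ln k.$$
Let $\gamma=A\ln^2n/s$ for a large absolute constant $A$. If $\gamma>1/2$, the minimax estimator for $\mathcal P_k$ already suffices.

Otherwise, mark each sample independently with probability $\gamma$. Let $H$ be the set of words in the first $\lceil\gamma n/2\rceil$ marked samples. If too few are marked, output uniform rows. This has probability at most $e^{-\gamma n/8}\le1/n$, and costs at most $(\ln k)/n$. As in Step 2 above, we may then treat $H$ as drawn from an independent sequence.

Choose $j_0\in H$, and overwrite every marked sample by $(1,j_0)$. Given $H$, the new sample is i.i.d. Each context $i\ne1$ keeps its row $P_i$ and has probability $(1-\gamma)\pi_i$.

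Give each word of $H$ its own group and weight 1. Put all other words in the group of $j_0$, with weight $1/n$. Apply the estimator attaining $\rho(|H|)$ to the grouped new sample, and then apply (3). For row 1, use $Q_1^+$ on the original sample instead, at a cost of at most $k/n$.

Let $T$ and $m$ be as in Lemma 5, and let $\theta_j=\sum_i\theta_{ij}$. We have $\Pr(j\notin H)\le e^{-\gamma\theta_j/2}$. Theorem 7 gives $n\rho(|H|)\le n\rho(m)-c_0s(m-|H|)$. By Lemma 4,
$$(1-\gamma)\sum_{i\ne1}t_i\,\mathbb ED(P_i\|Q_i)\le n\rho(m)+k+\sum_{j\in T}e^{-\gamma\theta_j/2}\big((2+\ln n)\theta_j-c_0s\big)_+.$$
A summand is non-zero only if $\theta_j>c_0s/(2+\ln n)$. For large $A$, this forces $e^{-\gamma\theta_j/2}\le n^{-2}$, so the summand is at most 2. Dividing by $1-\gamma$, these rows exceed $n\rho(m)$ by at most
$$2\gamma n\rho(k)+6k\le4Ak\ln k\ln^2n+6k.$$

*(b)* Consider estimators $q$ that see only $n$ i.i.d. words from a distribution $p$. Let $W_m(q)$ be the supremum of $\mathbb E\sum_jp_j\ln(1/q_j)$ over all $p$ supported on at most $m$ words. Set
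$$w_m=\inf_qW_m(q),\qquad\epsilon^0=\inf_q\max_m[W_m(q)-w_m].$$
Both are at most $\ln k$, and neither depends on $K$.

Using $q$ in every context gives risk at most $W_m(q)$ on $\mathcal P_m$, for every $\pi$.

Conversely, given $Q$, define $q$ as follows. Draw $n$ uniform contexts, and label every occurrence of the $l$th distinct context with the $l$th word. Run $Q$, and output its row at a uniformly random undrawn context. This simulates a matrix whose rows are point masses at independent draws from $p$. Undrawn contexts have total weight at least $1-\zeta$, where $\zeta=n/K$. The worst-case risk of $Q$ on $\{u\}\times\mathcal P_m$ is therefore at least $(1-\zeta)W_m(q)$.

For both $\Pi=\{u\}$ and $\Pi=\Delta_K$, it follows that $(1-\zeta)w_m\le r_n(\Pi,m)\le w_m$, and then that
$$\epsilon^0-2\zeta\ln k\le\epsilon_n^*(\Pi)\le\epsilon^0+\zeta\ln k.$$
This proves the comparison and the existence of the limit. Finally, apply Theorem 2 to $u$, for which $b=n/k$. ∎

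## B Minimax risks

Here we prove (2) and a counterpart for unknown $\pi$. From Appendix A, the proof uses only Lemma 4.

**Theorem 7** *There is an absolute constant $c_0\in(0,1]$ such that, for every $m\ge2$, inequality (2) holds and*
$$n\rho_n(\Delta_K,m)-n\rho_n(\Delta_K,m-1)\ge c_0\min\{K,n/m\}.$$

**Proof** Consider one row, drop the index $i$, and multiply all risks by $t$.

*Upper bound.* Merge a uniformly random pair $G$ of the $m$ words, and apply Lemma 4 with unit weights. This gives
$$v(m)\le v(m-1)+\mathbb E\langle\theta_G\rangle\le v(m-1)+2\langle t/m\rangle.$$

*Splitting a word.* Given any prior, split word $j$ into two words in proportions $U$ and $1-U$, where $U$ is independent and uniform on $[0,1]$. The refined data say nothing more about the original distribution. By the chain rule, the loss gains a term $\theta_j\,\mathrm{kl}(U\|\hat U)$.

The Bayes squared error for $U$ from $l$ observations is $1/(6(l+2))$. By the inequalities of Pinsker and Jensen, the Bayes risk grows by at least
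$$\mathbb E\frac{\theta_j}{3(\theta_j+2)}\ge\frac19\mathbb E\langle\theta_j\rangle.\tag{13}$$

*The order of the risk.* For $t\ge1$ and $m\ge2$, the familiar bound
$$v(m)\ge c_1t\ln(1+m/t)\tag{14}$$
holds with an absolute constant $c_1\in(0,1]$. We verify it for our random sample size.

If $m\le6t$, start from the uniform distribution on $\lfloor m/2\rfloor$ words and split each of them. By (13), $v(m)\ge\frac19\min\{t,\lfloor m/2\rfloor\}\ge m/54$.

If $m>6t$, take $\lceil2t\rceil$ equiprobable blocks of $\lfloor m/(3t)\rfloor$ words. Place each block's mass on one uniformly random word. Each block is unobserved with probability at least $1/2$, so $v(m)\ge\frac t2\ln\lfloor m/(3t)\rfloor$. The two cases give (14).

*Lower bound.* Take a least favorable prior on $m\ge1$ words, and let $X=\mathbb E\sum_j\langle\theta_j\rangle$. Splitting the word with the largest $\mathbb E\langle\theta_j\rangle$ gives $v(m+1)-v(m)\ge X/(9m)$. It remains to show that $X\ge c\min\{t,m\}$.

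If $t\le1$ or $m=1$, then $X=\min\{t,m\}$. Otherwise, let $y=m/t$. Lemma 4, with a single group and equal weights $\beta$, bounds the Bayes risk of this prior. Together with (14), it gives
$$c_1t\ln(1+y)\le v(m)\le\beta m+X\big(2+\ln(1/\beta)\big).\tag{15}$$
Choose $\beta=c_1\ln(1+y)/(2y)$, which lies between $c_1/(2+2y)$ and $1/2$. Then
$$X\ge\frac{c_1t}2\cdot\frac{\ln(1+y)}{2+\ln(2/c_1)+\ln(1+y)}\ge ct\langle y\rangle=c\min\{t,m\}.$$

*Unknown $\pi$.* Let $K'=\min\{K,n\}$ and $t=n/K'\ge1$. Taking $\pi$ uniform on $K'$ contexts, (1) and (14) give
$$n\rho_n(\Delta_K,m)\ge K'c_1t\ln(1+m/t)\qquad(m\ge2).$$
Since $\rho_n(\Delta_K,1)=0$, this settles the first increment.

For the others, take a least favorable prior on $(\pi,P)$ with $m\ge2$ words, and let $K'X=\mathbb E\sum_{i,j}\langle\theta_{ij}\rangle$. Apply Lemma 4 in every row, noting that $\sum_i\langle t_i\rangle\le K'$. This gives (15) with $n\rho_n(\Delta_K,m)/K'$ in the middle, so again $X\ge c\min\{t,m\}$.

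Now split the column with the largest $\mathbb E\sum_i\langle\theta_{ij}\rangle$, independently in every row. By (13),
$$n\rho_n(\Delta_K,m+1)-n\rho_n(\Delta_K,m)\ge\frac{K'X}{9m}\ge c\min\{K,n/m\}.\qquad∎$$
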